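# Well-Typed Logic Programs Are not Weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be computed by polymorphic logic programs that are checked statically and run without types, when function symbols may have arbitrary transparent types. Deransart and Smaus relaxed the usual *head condition* by dividing the arguments of each predicate into head-generic and body-generic ones, and asked whether much is gained. We show that dividing the type *parameters* instead gives a computationally complete discipline. Over any signature, every recursively enumerable set of well-typed atoms of a predicate is defined by a program meeting this decidable condition. Here the parameters of that predicate are declared body-generic, and finitely many transparent symbols may be added.

In contrast, there is a signature with a three-clause parser that cannot be replaced, whatever symbols are added, by a program that fulfils the head condition, is semi-generic, or meets our condition using only monomorphic recursion.

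We also treat a predicative functional language with polymorphic recursion and higher-kinded datatypes, without type classes or quantified fields. With auxiliary datatypes, rank 2 defines all computable functions between function-free datatypes, whatever their kinds. Rank 1 does not.

## 1 Introduction

A prescriptive type system rejects programs. In return it offers *subject reduction*: resolution can ignore types and still never produce an ill-typed query [8, 14]. One expects some harmless programs to be rejected. It is more serious if a *relation* is lost, in the sense that every program for it is rejected.

Subject reduction is normally secured by the *head condition*, which forbids a clause head to specialise the declared type of its predicate. Deransart and Smaus [7] showed that this is only one possibility, and introduced the larger class of *semi-generic* programs. They raised two questions about expressiveness.

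The first is whether relaxing the head condition gains anything significant. They knew no convincing example, found their own class too narrow, and called for further refinements. The second concerns an apparent duality. In one example they had either to violate the head condition or to use *polymorphic recursion*, and they asked how the two are related (see also [18]).

The Turing completeness of Horn clauses does not answer these questions. A typed program must translate between its data and their codes, and this translation may be untypable. Indeed, Kahrs [12] proved that ML, where recursion is monomorphic, cannot define all computable functions on its own datatypes.

We answer both questions by studying *∀∃-generic* programs. In these, each type parameter of a predicate is chosen either by the caller or by the clause, and types flow from left to right. The discipline is essentially that of existentially typed predicates in Mercury [11], without run-time type information. Our contribution is to determine its power.

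1. Given finitely many auxiliary transparent symbols, ∀∃-generic programs define every recursively enumerable (r.e.) set of atoms that the declaration of a predicate permits (Thm. 6). Hence no other condition for subject reduction, decidable or not, yields more relations (Cor. 7).
2. Over a suitable signature, completeness fails for the head condition, for semi-generic programs, and for ∀∃-generic programs with monomorphic recursion (Thm. 9). So both sides of the duality are needed.
3. In the corresponding functional language, rank-2 polymorphism is complete for function-free datatypes of all kinds, and rank 1 is not (Thm. 10).

The first result is the sense in which we propose the slogan

> Well-typed programs are not weak.

Its proof constructs a type of dynamically typed values [1] within the static discipline. The constructions in [3, 5] hide a type inside a data constructor, which is exactly what transparency forbids. We spell out the hidden type as a word of function symbols instead. The main work is to show that finitely many well-typed clauses can copy and permute such words.

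Section 2 fixes notation. Section 3 defines ∀∃-generic programs and proves subject reduction for them. Sections 4, 5 and 6 prove the three results in turn, and Section 7 concludes.

## 2 Preliminaries

Programs are finite sets of definite clauses. A bar denotes a vector. If $u$ is a word of unary function symbols, $uZ$ is the term obtained by applying them to $Z$, the leftmost one outermost.

### 2.1 Skeletons and Answers

We use the proof-theoretic semantics of [6, 7]. A **skeleton** for a program $P$ is a finite ordered tree labelled with renamed-apart clauses of $P$, except that leaves may be labelled $\bot$. A node labelled $h\leftarrow a_1,\dots,a_m$ has $m$ children. Unless the $i$th child is $\bot$, its head has the same predicate as $a_i$. Equating the corresponding arguments of all such pairs of atoms gives the **equations** of the skeleton.

Suppose that a skeleton contains no $\bot$, its equations have a most general unifier (MGU) $\theta$, and $h$ is the head at its root. Then $h\theta$ is an **answer** of $P$. Instances of answers are called **provable**. The provable atoms form the least set closed under the instances of the clauses. We say that $P$ **defines** a set $\mathcal A$ of $p$-atoms if the provable $p$-atoms are exactly the instances of members of $\mathcal A$.

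**Theorem 1** [2, 19]. Let $R$ be an r.e. relation on the ground terms over a finite set of function symbols. There is a program, possibly using further symbols, with a predicate $r$ such that for all such terms $\bar c$, the atom $r(\bar c)$ is provable if and only if $\bar c\in R$.

### 2.2 Typed Logic Programming

The type system is that of [7, 8]. A **signature** consists of finite sets $\mathcal K$ of type constructors, $\mathcal F$ of function symbols and $\mathcal P$ of predicate symbols. Types are terms over $\mathcal K$ and **parameters**. A predicate $p$ has a declared vector of types $\bar\sigma_p$. A function symbol has a declared type $\tau_1\times\dots\times\tau_m\to\tau_0$, which must be **transparent**: every parameter of $\tau_1,\dots,\tau_m$ occurs in $\tau_0$. There is no other restriction on $\tau_0$.

A variable typing $\Gamma$ assigns types to variables. The judgement $\Gamma\vdash t:\tau$ is derived by giving each occurrence of a function symbol an instance of its declared type. An atom $p(\bar t)$ is **well-typed** if $\bar t$ has an instance of $\bar\sigma_p$ as its type.

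$P$ has **subject reduction** wrt. a query $Q$ if the following holds for each skeleton with root $\mathtt{go}\leftarrow Q$. If its equations have an MGU $\theta$, then the atoms $a\theta$, for $a$ in the skeleton, are well-typed under a common variable typing. This implies the operational notion [7, Thm. 7].

**Lemma 2** [8], [7, Lemmas 4–6]. Judgements are preserved by type substitutions. Moreover, suppose that the two sides of each equation in a set have the same type under $\Gamma$, and let $\theta$ be the MGU computed by the usual algorithm. Then $\Gamma\vdash t:\tau$ implies $\Gamma\vdash t\theta:\tau$.

## 3 Head-generic and Body-generic Parameters

### 3.1 The Condition

We divide the parameters of $\bar\sigma_p$ into **head-generic** ones $\bar U$ and **body-generic** ones $\bar W$, and write $p:\forall\bar U\,\exists\bar W.\,\bar\sigma_p$. The result of substituting $\bar\alpha$ for $\bar U$ and $\bar\beta$ for $\bar W$ is written $\bar\sigma_p[\bar\alpha;\bar\beta]$. To the caller, the members of $\bar W$ are abstract types in the sense of [13].

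**Definition 1.** A **generic typing** of a clause $p_0(\bar t_0)\leftarrow p_1(\bar t_1),\dots,p_m(\bar t_m)$ consists of a variable typing $\Gamma$, vectors $\bar V_0,\dots,\bar V_m$ of parameters, all distinct, and vectors $\bar\rho_0,\dots,\bar\rho_m$ of types, such that

1. $\Gamma\vdash\bar t_0:\bar\sigma_{p_0}[\bar V_0;\bar\rho_0]$,
2. $\Gamma\vdash\bar t_i:\bar\sigma_{p_i}[\bar\rho_i;\bar V_i]$ for $1\le i\le m$,
3. no member of $\bar V_j$ occurs in $\bar\rho_i$, for $1\le i\le j\le m$.

A program is **∀∃-generic** if each of its clauses has a generic typing. A query $Q$ is ∀∃-generic if $\mathtt{go}\leftarrow Q$ has one.

These requirements pass from a typing to any more general one. They can therefore be decided by inspecting the most general typing of each clause, using only the declarations of the symbols in it.

**Definition 2.** A ∀∃-generic program is **separated** if no declared type of a single argument contains both a head-generic and a body-generic parameter. It has **monomorphic recursion** if the generic typings can be chosen so that $\bar\rho_i$ consists of members of $\bar V_0$ whenever $i\ge1$ and $p_i$ is equal to, or mutually recursive with, $p_0$.

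The head condition is the case where all parameters are head-generic, so programs fulfilling it are separated.

Semi-generic programs [7, Def. 11] are separated as well: let each parameter inherit the status of the positions in which it occurs. (We apply condition 2 of that definition to the instantiated types, as the proof in [7] does. A predicate with a parameter in both kinds of position cannot occur in a semi-generic body or query, and can be discarded.)

**Example 1.** Take the constructors `z/0`, `stop/0`, `gen/1`, `l/1`, `r/2`, `pair/2`, `app/2` and the function symbols

```
leaf  : app(F,z)         -> gen(F)
node  : gen(l(F))        -> gen(F)
left  : gen(r(F,X))      -> app(l(F),X)
right : app(F,pair(X,Y)) -> app(r(F,X),Y)
yes, no :                -> app(stop,X)
```

This is the first-order reading of some ordinary Haskell datatypes (see Section 6). For a type $\alpha$ built from `z` and `pair`, define a word $d_\alpha$ by
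$$d_{\mathtt z}=\mathtt{leaf},\qquad d_{\mathtt{pair}(\alpha,\beta)}=\mathtt{node}\;d_\alpha\;\mathtt{left}\;d_\beta\;\mathtt{right}.$$
By induction, if $Z$ has type $\mathtt{app}(F,\alpha)$, then $d_\alpha Z$ has type $\mathtt{gen}(F)$.

Declare $\mathtt{skip}:\forall F\,\exists X.(\mathtt{gen}(F),\mathtt{app}(F,X))$ and $\mathtt p:\mathtt{gen}(\mathtt{stop})$. The obvious difference-list parser for these words is

```
skip(leaf(Z),Z).
skip(node(A),Z) <- skip(A,left(B)), skip(B,right(Z)).
p(A) <- skip(A,yes).
```

It defines the set of all atoms $\mathtt p(d_\alpha\,\mathtt{yes})$, and it is ∀∃-generic. In the second clause, the first call passes $\mathtt l(F)$ and receives $X$. The second call passes $\mathtt r(F,X)$ and receives $Y$. The head returns $\mathtt{pair}(X,Y)$.

### 3.2 Subject Reduction

Consider a skeleton for a ∀∃-generic program. Give each node a copy of a fixed generic typing of its clause, with parameters renamed apart. If $n'\ne\bot$ is the $i$th child of $n$, the edge between them has two type substitutions:

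- the **entry binding** $\bar V_0(n'):=\bar\rho_i(n)$,
- the **exit binding** $\bar V_i(n):=\bar\rho_0(n')$.

List the bindings as $\gamma_1,\dots,\gamma_N$, in the order of a depth-first, left-to-right traversal. By Def. 1 this sequence is **triangular**: no parameter is bound twice, and the right-hand sides of $\gamma_i$ contain no parameter bound by a $\gamma_j$ with $j\ge i$.

For $1\le j\le N+1$, let $\Theta_j=\gamma_N\gamma_{N-1}\cdots\gamma_j$, where $\gamma_N$ is applied first and $\Theta_{N+1}$ is the identity. If a type $\chi$ contains no parameter bound later than $\gamma_i$, triangularity gives
$$\chi\Theta_j=\chi\gamma_i\Theta_j\ \text{ for } j\le i,\qquad \Theta_j\text{ fixes }\chi\text{ and }\chi\gamma_i\ \text{ for } j>i.\tag{1}$$

**Definition 3.** Let $p:\forall\bar U\,\exists\bar W.\,\bar\sigma_p$. An atom $p(\bar t)$ is **admissible** if $\Gamma\vdash\bar t:\bar\sigma_p[\bar U;\bar\rho]$ for some $\Gamma$ and $\bar\rho$.

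If $\bar U$ is empty, admissible just means well-typed. The next proposition adapts [7, Thms. 8 and 10].

**Proposition 3.** A ∀∃-generic program has subject reduction wrt. every ∀∃-generic query. Its answers form an r.e. set of admissible atoms.

**Proof.** Let $\Gamma$ be the union of the variable typings at the nodes of a skeleton. By (1), $\Theta_1$ unifies the two sides of every binding. So under $\Gamma\Theta_1$, the two sides of every equation have the same type, and Lemma 2 gives subject reduction.

The parameters $\bar V_0$ of the root are never bound. By the same lemma, the arguments of an answer have type $\bar\sigma_p[\bar V_0;\bar\rho_0\Theta_1]$, so the answer is admissible. The answers can be enumerated by enumerating skeletons. ∎

## 4 Completeness of ∀∃-generic Programs

We now prove a converse of the second part of Prop. 3. Fix a signature and a predicate $p:\forall\bar U\,\exists\bar W.(\sigma_1,\dots,\sigma_n)$.

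We add type constants $o$ and $\mathit{code}$, constructors $w$ and $\mathit{env}$, and a binary constructor "$\cdot$" associating to the left. One may read $S\cdot X_1\cdots X_k$, abbreviated $S\cdot\bar X$, as a stack of types.

Both $w$ and $\mathit{env}$ take $\bar U$ as extra arguments, which we do not display. Each auxiliary predicate whose type mentions them has $\bar U$ among its head-generic parameters, and every call passes $\bar U$ unchanged. We can thus treat the members of $\bar U$ as constants. Let $\mathcal K^+=\mathcal K\cup\{o\}\cup\bar U$, and call a type **basic** if it is built from $\mathcal K^+$ alone. In this section, $\alpha$ and $\beta$ range over basic types.

### 4.1 Describing Types by Words

**Definition 4.** A **move** $\mu=(X_1,\dots,X_k\mapsto\rho_1,\dots,\rho_l)$ consists of distinct parameters $\bar X$, its *inputs*, and types $\bar\rho$ built from $\bar X$ and $\mathcal K^+$. It maps a $k$-tuple $\bar\alpha$ to an $l$-tuple $\mu(\bar\alpha)$ by substitution. Moves are identified up to renaming.

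We write $\mu;\nu$ for "$\mu$, then $\nu$", $\mu\otimes\nu$ for the two moves side by side, and $\mathit{id}_k$ for the identity. Every move is built with $;$ and $\otimes$ from identities and the moves
$$c_K=(\bar X\mapsto K(\bar X))\quad\text{for }K\in\mathcal K^+,$$
$$\mathit{drop}=(X\mapsto\ ),\qquad\mathit{swap}=(X,Y\mapsto Y,X),\qquad\mathit{copy}=(X\mapsto X,X).$$
Indeed, one can make as many copies of each input as it has occurrences, permute them, and apply the constructors.

For each move $\mu=(\bar X\mapsto\bar\rho)$ used in our program, we add a unary function symbol $[\mu]$, called a **token**. We also add a symbol $\mathit{val}$, which is not a token. Their types are transparent:
$$[\mu]:w(S\cdot\bar\rho)\to w(S\cdot\bar X),\qquad\mathit{val}:X\to w(S\cdot X).$$
The **core** of a term is what remains when all its leading tokens are removed.

A word $u$ of tokens **has effect** $(\bar X\mapsto\bar\rho)$ if $Z:w(S\cdot\bar\rho)\vdash uZ:w(S\cdot\bar X)$. The empty word has effect $\mathit{id}_j$, and $[\mu]$ has effect $\mathit{id}_j\otimes\mu$, for every $j$. If $u$ and $v$ have effects $\mu$ and $\nu$ that can be composed, then $uv$ has effect $\mu;\nu$.

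The **description** of a tuple of basic types is its postfix notation:
$$\langle K(\bar\alpha)\rangle=\langle\bar\alpha\rangle[c_K],\qquad\langle\alpha_1,\dots,\alpha_k\rangle=\langle\alpha_1\rangle\cdots\langle\alpha_k\rangle.$$
If $t$ has type $\alpha$, then $\langle\alpha\rangle\mathit{val}(t)$ has type $w(o)$. So $w(o)$ can hold a term of any basic type.

To reach that term, we use a parser like the one in Ex. 1, running on several words in lockstep. For each of the finitely many $M$ needed below, declare
$$\mathit{open}:\forall S_1\dots S_M\,\exists X.\ \big(w(S_1),\dots,w(S_M);\ w(S_1\cdot X),\dots,w(S_M\cdot X)\big).$$
For $k\ge1$, let $\mathit{open}^k(\bar A;\bar t)$ abbreviate
$$\mathit{open}(\bar A;\bar A_1),\ \mathit{open}(\bar A_1;\bar A_2),\ \dots,\ \mathit{open}(\bar A_{k-1};\bar t),$$
with fresh intermediate variables. For $k=0$ it abbreviates $A_1\doteq t_1,\dots,A_M\doteq t_M$. Here ${\doteq}:\forall X.(X,X)$ is a new predicate, defined by the fact $Z\doteq Z$.

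Such a chain introduces abstract types $X_1,\dots,X_k$, one per call, and each call depends only on the earlier ones. If $A_j$ has type $w(S_j)$, the chain is typed as Def. 1 requires, provided that
$$t_j\text{ has type }w(S_j\cdot X_1\cdots X_k)\text{ for each }j.\tag{2}$$

For each $K\in\mathcal K^+$, of arity $k$, we include the clause
$$\mathit{open}(\bar A;\bar B)\leftarrow\mathit{open}^k(\bar A;\ [c_K]B_1,\dots,[c_K]B_M).\tag{O}$$

### 4.2 Rewriting Descriptions

Opening the same description twice gives two unrelated abstract types. To obtain terms of related types, we open their words in lockstep, so these words must begin alike. We therefore need to rewrite $\langle\mu(\bar\alpha)\rangle$ into $\langle\bar\alpha\rangle[\mu]$. This is the task of a predicate $\mathit{eq}:\forall S.(w(S),w(S))$, with the clauses
$$\mathit{eq}(A,A).\qquad\mathit{eq}(A,B)\leftarrow\mathit{eq}(B,A).\qquad\mathit{eq}(A,C)\leftarrow\mathit{eq}(A,B),\mathit{eq}(B,C).\tag{E1}$$
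$$\mathit{eq}(A,B)\leftarrow\mathit{open}(A,B;\ A',B'),\ \mathit{eq}(A',B').\tag{E2}$$
It also has finitely many clauses of two further forms. In (E3), $u$ and $v$ are words having a common effect with $k$ inputs. In (E4), $\mu$ is a move with $k$ inputs.
$$\mathit{eq}(A,B)\leftarrow\mathit{open}^k(A,B;\ uZ,\,vZ).\tag{E3}$$
$$\mathit{eq}(A,B)\leftarrow\mathit{open}^k(A,B;\ [\mu]A',\,B'),\ \mathit{open}(A',B';\ Z,\,[\mu\otimes\mathit{id}_1]Z).\tag{E4}$$
We write $u\approx v$ if $\mathit{eq}(uZ,vZ)$ is provable for every term $Z$.

**Lemma 4.** Whichever clauses (E3) and (E4) are chosen, the following hold.

1. All the clauses above have generic typings.
2. $\mathit{open}(\bar A;\bar B)$ is provable if and only if there is an $\alpha$ with $A_j=\langle\alpha\rangle B_j$ for all $j$.
3. If $\mathit{eq}(A,B)$ is provable, then $A$ and $B$ have the same core.
4. The relation $\approx$ is an equivalence, and $u\approx v$ implies $\langle\bar\alpha\rangle ux\approx\langle\bar\alpha\rangle vx$ for all tuples $\bar\alpha$ and words $x$.
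5. For all $k$-tuples $\bar\alpha$ and all $\beta$, a clause (E3) gives $\langle\bar\alpha\rangle u\approx\langle\bar\alpha\rangle v$, and a clause (E4) gives $\langle\bar\alpha\rangle[\mu]\langle\beta\rangle\approx\langle\bar\alpha,\beta\rangle[\mu\otimes\mathit{id}_1]$.

**Proof.** Item 1 is clear for (E1), (E2) and the fact for $\doteq$. For the other clauses we check (2).

- In (O), give $B_j$ the type $w(S_j\cdot K(\bar X))$. The head returns $K(\bar X)$.
- In (E3), let the common effect be $(\bar X\mapsto\bar\rho)$, and give $Z$ the type $w(S\cdot\bar\rho)$.
- In (E4), let $\mu=(\bar X\mapsto\bar\rho)$. Give $A'$ the type $w(S\cdot\bar\rho)$ and $B'$ the type $w(S\cdot\bar X)$. The last call passes these two different stacks and receives a new parameter $Y$. Give $Z$ the type $w(S\cdot\bar\rho\cdot Y)$. Then $[\mu\otimes\mathit{id}_1]Z$ has type $w(S\cdot\bar X\cdot Y)$, as required.

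Item 2 follows by induction on proofs in one direction and on $\alpha$ in the other. It shows that $\mathit{open}$ only removes tokens, so item 3 follows by induction on proofs. Items 4 and 5 are read off the clauses using item 2. ∎

The next lemma is the heart of the construction. Its proof uses the naturality of dropping, swapping and copying, familiar from presentations of algebraic theories [4]. The point is that well-typed clauses can carry out all the necessary steps.

**Lemma 5.** For every move $\mu$, there is a finite set of clauses (E3) and (E4) with which
$$\langle\bar\alpha\rangle[\mu]\approx\langle\mu(\bar\alpha)\rangle\quad\text{for all }\bar\alpha.$$

**Proof.** Say that $\mu$ *holds at* $\bar\alpha$ if this equivalence is true for $\bar\alpha$. Adding clauses preserves this property. Each $c_K$ holds everywhere by definition. Each $\mathit{id}_k$ holds everywhere by a clause (E3) comparing $[\mathit{id}_k]$ with the empty word.

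Suppose that $\mu$ holds at $\bar\alpha$. Then $\mathit{id}_1\otimes\mu$ holds at $(\beta,\bar\alpha)$ and $\mu\otimes\mathit{id}_1$ holds at $(\bar\alpha,\beta)$, because
$$\langle\beta,\bar\alpha\rangle[\mathit{id}_1\otimes\mu]\approx\langle\beta\rangle\langle\bar\alpha\rangle[\mu]\approx\langle\beta,\mu(\bar\alpha)\rangle,$$
$$\langle\bar\alpha,\beta\rangle[\mu\otimes\mathit{id}_1]\approx\langle\bar\alpha\rangle[\mu]\langle\beta\rangle\approx\langle\mu(\bar\alpha),\beta\rangle.$$
If moreover $\nu$ holds at $\mu(\bar\alpha)$, then $\mu;\nu$ holds at $\bar\alpha$, because
$$\langle\bar\alpha\rangle[\mu;\nu]\approx\langle\bar\alpha\rangle[\mu][\nu]\approx\langle\mu(\bar\alpha)\rangle[\nu]\approx\langle\nu(\mu(\bar\alpha))\rangle.$$
The first steps of these three lines use one clause each, of the forms (E3), (E4) and (E3) respectively. These clauses depend on the moves but not on $\bar\alpha$ or $\beta$. The other steps use Lemma 4(4). Since $\mu\otimes\nu=(\mu\otimes\mathit{id});(\mathit{id}\otimes\nu)$, we obtain:

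> (∗) For a fixed expression built from moves with $;$ and $\otimes$, finitely many clauses ensure that its value holds at a tuple whenever each constituent holds at the tuple it receives.

It remains to treat $\mathit{drop}$, $\mathit{swap}$ and $\mathit{copy}$. We take them in this order, each by induction on its last input $K(\beta_1,\dots,\beta_k)$.

*Drop.* Let $\lambda=c_K;\mathit{drop}$. By (E3),
$$\langle K(\bar\beta)\rangle[\mathit{drop}]=\langle\bar\beta\rangle[c_K][\mathit{drop}]\approx\langle\bar\beta\rangle[\lambda].$$
So it suffices that $\lambda$ holds at $\bar\beta$. Now $\lambda=\mathit{drop}\otimes\dots\otimes\mathit{drop}$, which is $\mathit{id}_0$ if $k=0$. This expression uses $\mathit{drop}$ only at the $\beta_i$, so (∗) and the induction hypothesis apply.

*Swap.* Let $\lambda=(\mathit{id}_1\otimes c_K);\mathit{swap}$. By (E3),
$$\langle\alpha,K(\bar\beta)\rangle[\mathit{swap}]=\langle\alpha,\bar\beta\rangle[c_K][\mathit{swap}]\approx\langle\alpha,\bar\beta\rangle[\lambda].$$
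We can express $\lambda$ by $k$ swaps that carry the first input past the others, followed by $c_K\otimes\mathit{id}_1$. This uses $\mathit{swap}$ only at the pairs $(\alpha,\beta_i)$. Hence $\lambda$ holds at $(\alpha,\bar\beta)$.

*Copy.* Let $\lambda=c_K;\mathit{copy}$. As for $\mathit{drop}$, it suffices that $\lambda$ holds at $\bar\beta$. We can express $\lambda$ by $\mathit{copy}\otimes\dots\otimes\mathit{copy}$, followed by swaps, followed by $c_K\otimes c_K$. This uses $\mathit{copy}$ only at the $\beta_i$, and $\mathit{swap}$ is already known to hold everywhere.

In each induction step, the clauses used depend only on $K$. As $\mathcal K^+$ is finite, finitely many clauses serve for all inputs. ∎

### 4.3 Decoding Terms

We can now translate monomorphic codes into terms of any type, which gives the main theorem.

**Theorem 6.** Let $p:\forall\bar U\,\exists\bar W.\,\bar\sigma$ be a predicate of an arbitrary signature, and $\mathcal A$ an r.e. set of admissible $p$-atoms. Then $\mathcal A$ is defined by a ∀∃-generic program over a finite extension of the signature. The new function symbols are transparent, and the extension adds no ground terms to the old ground types.

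**Proof.** Enumerate the variables as $x_0,x_1,\dots$. Add function symbols $0$, $s$ and, for each $f\in\mathcal F$, a symbol $\hat f$ of the same arity. All their argument and result types are $\mathit{code}$. Encode terms by
$$\ulcorner x_i\urcorner=s^i(0),\qquad\ulcorner f(t_1,\dots,t_m)\urcorner=\hat f(\ulcorner t_1\urcorner,\dots,\ulcorner t_m\urcorner).$$
Theorem 1 gives a program with a predicate $r$ for the relation $\{\ulcorner\bar t\,\urcorner\mid p(\bar t)\in\mathcal A\}$. We take its auxiliary symbols to be new and declare them using only the type $\mathit{code}$. It is then ∀∃-generic.

Add $\mathit{nil}:\mathit{env}$, $\mathit{cons}:w(o)\times\mathit{env}\to\mathit{env}$, and a predicate $\mathit{dec}:(\mathit{code},\mathit{env},w(o))$. Variables are looked up by
$$\mathit{dec}(0,\mathit{cons}(A,L),A).\qquad\mathit{dec}(s(C),\mathit{cons}(B,L),A)\leftarrow\mathit{dec}(C,L,A).$$
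For each $f:\tau_1\times\dots\times\tau_m\to\tau_0$ in $\mathcal F$, with parameters $X_1,\dots,X_k$, put $\mu_i=(\bar X\mapsto\tau_i)$ and include
$$\begin{aligned}\mathit{dec}(\hat f(\bar C),L,A_0)\leftarrow{}&\mathit{dec}(C_1,L,A_1),\dots,\mathit{dec}(C_m,L,A_m),\\&\mathit{eq}(A_0,B_0),\dots,\mathit{eq}(A_m,B_m),\\&\mathit{open}^k\big(B_0,\dots,B_m;\ [\mu_0]\mathit{val}(f(\bar T)),\,[\mu_1]\mathit{val}(T_1),\dots,[\mu_m]\mathit{val}(T_m)\big).\end{aligned}\tag{D}$$
Let $l$ be the length of $\bar W$, put $\nu_i=(\bar W\mapsto\sigma_i)$, and include
$$\begin{aligned}p(\bar T)\leftarrow{}&r(\bar C),\ \mathit{dec}(C_1,L,A_1),\dots,\mathit{dec}(C_n,L,A_n),\\&\mathit{eq}(A_1,B_1),\dots,\mathit{eq}(A_n,B_n),\\&\mathit{open}^l\big(B_1,\dots,B_n;\ [\nu_1]\mathit{val}(T_1),\dots,[\nu_n]\mathit{val}(T_n)\big).\end{aligned}\tag{P}$$
Finally, include (O), (E1), (E2), the fact for $\doteq$, and the clauses given by Lemma 5 for all the $\mu_i$ and $\nu_i$.

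This program is finite. The result type of every new function symbol begins with a new constructor. By transparency, the subterms of a term of an old type have old types, so they contain no new function symbol.

*The program is ∀∃-generic.* In (D) and (P), give all $A_i$ and $B_i$ the type $w(o)$. In (D), name the parameters introduced by the chain $\bar X$, and give $T_i$ the type $\tau_i$. Then $f(\bar T)$ has type $\tau_0$, and (2) holds. In (P), name them $\bar W$ and give $T_i$ the type $\sigma_i$. Again (2) holds, and the head has type $\bar\sigma[\bar U;\bar W]$. The lookup clauses are immediate, and Lemma 4(1) covers the rest.

*Every $p(\bar t)\in\mathcal A$ is provable.* Take a typing that shows admissibility, and substitute $o$ for all parameters outside $\bar U$. This gives $\Gamma\vdash\bar t:\bar\sigma[\bar U;\bar\beta]$, with basic types throughout. Let $L$ be a list whose entry number $i$ is $\langle\Gamma(x_i)\rangle\mathit{val}(x_i)$, for all $i$ up to the largest index in $\bar t$. Here we put $\Gamma(x_i)=o$ if it is undefined.

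We claim that if $t$ is a subterm of $\bar t$ and $\Gamma\vdash t:\alpha$, then
$$\mathit{dec}(\ulcorner t\urcorner,\ L,\ \langle\alpha\rangle\mathit{val}(t))$$
is provable. For a variable, use the lookup clauses. Otherwise $t=f(t'_1,\dots,t'_m)$; write $t'_0=t$. For some basic $\bar\alpha$ we have $\alpha=\mu_0(\bar\alpha)$, and each $t'_i$ has type $\mu_i(\bar\alpha)$. Instantiate (D) with $T_i=t'_i$ and
$$A_i=\langle\mu_i(\bar\alpha)\rangle\,\mathit{val}(t'_i),\qquad B_i=\langle\bar\alpha\rangle[\mu_i]\,\mathit{val}(t'_i).$$
The $\mathit{dec}$ atoms are provable by induction, the $\mathit{eq}$ atoms by Lemma 5, and the chain by Lemma 4(2). This proves the claim. Instantiating (P) in the same way, with $\bar\beta$ and the $\nu_i$, proves $p(\bar t)$.

*Every provable $p$-atom is an instance of a member of $\mathcal A$.* For any term $L$, let $\theta_L$ map $x_i$ to $T$ if $L$ has an entry number $i$ whose core is $\mathit{val}(T)$. Let it fix all other variables.

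We claim that if $\mathit{dec}(\ulcorner t\urcorner,L,A)$ is provable and $A$ has core $\mathit{val}(T)$, then $T=t\theta_L$. If $t=x_i$, then $A$ is entry number $i$ of $L$, and the claim holds. If $t=f(t_1,\dots,t_m)$, the proof ends with an instance of (D). By Lemma 4(2,3), $A_0$ has core $\mathit{val}(f(\bar T))$, and $A_i$ has core $\mathit{val}(T_i)$ for $i\ge1$. By induction $T_i=t_i\theta_L$, so $T=t\theta_L$.

Now consider an instance of (P) with a provable body. The first argument of a provable $\mathit{dec}$ atom is always a ground term over $0$, $s$ and the $\hat f$. Since $r(\bar C)$ is provable, $\bar C=\ulcorner\bar t\,\urcorner$ for some $p(\bar t)\in\mathcal A$. Each $A_i$ has core $\mathit{val}(T_i)$, so the claim gives $\bar T=\bar t\theta_L$. ∎

It follows that further refinements of the head condition cannot yield further relations.

**Corollary 7.** Let $P$ be any typed program that has subject reduction wrt. a query $p(\bar t)$. Declare all parameters of $p$ body-generic. There is a ∀∃-generic program over a finite extension whose provable $p$-atoms over the old signature are exactly the instances of $p(\bar t)$ provable in $P$.

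**Proof.** Let $\mathcal A$ consist of the atoms $p(\bar t)\theta$, where $\theta$ is the MGU of a $\bot$-free skeleton with root $\mathtt{go}\leftarrow p(\bar t)$. This set is r.e., and its members are admissible by subject reduction. Apply Thm. 6. ∎

## 5 What Is Lost under Stricter Conditions?

The parser of Ex. 1 mixes both kinds of parameter in one argument, and it uses polymorphic recursion. We show that neither can be avoided. The combinatorial step adapts the pebbling argument by which Paterson and Hewitt [16] separated recursion from flowcharts.

**Definition 5.** A ground type is **$h$-branching** if it has a non-empty set of pairwise incomparable positions, called *tips*, such that

1. the path from the root to each tip contains at least $h$ *forks*, that is, positions at which the path to another tip leaves it, and
2. distinct positions on these paths carry distinct subterms.

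Such types exist for every $h$. Take a complete binary tree of `pair`s of height $h$, and put at its leaves $2^h$ distinct types of equal size, built from `z` and `pair`. A ground type that contains an $h$-branching type is itself $h$-branching.

**Lemma 8.** Let $\chi_0,\dots,\chi_N$ be types with at most $c$ distinct parameters each. Suppose that $\chi_0$ has size at most $c$, that $\chi_{j+1}$ arises from $\chi_j$ by substituting types of size at most $c$, and that $\chi_N$ is ground. Then $\chi_N$ is not $2c$-branching.

**Proof.** Suppose it is. Call a position *present* in $\chi_j$ if $\chi_j$ has a constructor there. The tips have depth at least $2c$, so none is present in $\chi_0$. Let $j$ be least such that some tip is present in $\chi_{j+1}$.

At most the last $c$ positions on the path to this tip are absent from $\chi_j$, and the tip itself is not a fork. So at least $c+1$ forks of the path are present in $\chi_j$. From each of them, follow the path that leaves towards another tip. That tip is not present in $\chi_j$, so we meet a parameter of $\chi_j$ on the way.

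We have found $c+1$ distinct positions. They carry distinct subterms in $\chi_N$, and hence distinct parameters in $\chi_j$. This is a contradiction. ∎

**Theorem 9.** Let $P$ be a ∀∃-generic program over any extension of the constructors and function symbols of Ex. 1, with $\mathtt p:\mathtt{gen}(\mathtt{stop})$. Suppose that $P$ is separated or has monomorphic recursion. If $\mathtt p(d_\alpha\,\mathtt{yes})$ is provable for all $\alpha$, then $\mathtt p(d_\alpha\,\mathtt{no})$ is provable for some $\alpha$.

In particular, the relation $\mathtt p$ of Ex. 1 is not defined by any program that fulfils the head condition or is semi-generic.

**Proof.** We first find a constant $c$, depending only on $P$, such that every $\bot$-free skeleton has a typing of its clauses and a triangular sequence $\gamma_1,\dots,\gamma_N$ with two properties.

- (a) The types of all term occurrences, and all types substituted by the $\gamma_i$, have size at most $c$.
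- (b) The two sides of each equation have types $\chi$ and $\chi\gamma_i$ for some $i$, where $\chi$ contains no parameter bound later than $\gamma_i$.

If $P$ is separated, use the typing and bindings of Section 3.2. Property (a) holds because $P$ is finite. For (b), consider the declared type of the argument in question. If all its parameters are head-generic, take for $\chi$ the type in the child's head, with the entry binding. Otherwise they are all body-generic, and we take the type in the body atom, with the exit binding.

If $P$ has monomorphic recursion, first carry out all entry bindings, from the root downwards. A recursive call only passes on types that the caller received. The number of other calls on a branch is less than the number of predicates. So all types remain of bounded size, which gives (a). The types passed to a node contain no parameter bound after that node is entered. Hence the exit bindings form a triangular sequence, and (b) holds with the type in the body atom and the exit binding.

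Now choose $\alpha$ to be $2c$-branching, and suppose that $\mathtt p(d_\alpha\,\mathtt{no})$ is not provable. Take a skeleton, with MGU $\theta$, whose answer has $\mathtt p(d_\alpha\,\mathtt{yes})$ as an instance. If the argument of this answer were not ground, it would be a prefix of $d_\alpha$ applied to a variable, and $d_\alpha\,\mathtt{no}$ would be an instance of it. So the answer is $\mathtt p(d_\alpha\,\mathtt{yes})$ itself.

Define $\Theta_j$ from the $\gamma_i$ as in Section 3.2. Write $\chi\sim\chi'$ if $\chi\Theta_1=\chi'\Theta_1$ and, for every $j$, the types $\chi\Theta_j$ and $\chi'\Theta_j$ are either equal or have at most $c$ parameters each. This is an equivalence relation. By (1), (a) and (b), it relates the types of the two sides of every equation.

The relation $\sim$ also passes to arguments. Let $f:\tau_1\times\dots\times\tau_m\to\tau_0$, and suppose $\tau_0\eta\sim\tau_0\eta'$. Fix $j$. If $\tau_0\eta\Theta_j=\tau_0\eta'\Theta_j$, then $\eta\Theta_j$ and $\eta'\Theta_j$ agree on the parameters of $\tau_0$, and by transparency on those of $\tau_i$. Otherwise both types have at most $c$ parameters, and by transparency so do $\tau_i\eta\Theta_j$ and $\tau_i\eta'\Theta_j$. Thus $\tau_i\eta\sim\tau_i\eta'$.

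Let $\equiv$ be the least equivalence on the term occurrences in the skeleton that relates

- all occurrences of the same variable,
- the two sides of each equation, and
- corresponding arguments of related occurrences with the same function symbol.

We have shown that $\equiv$-related occurrences have $\sim$-related types. The MGU is read off from $\equiv$ [17]: if $e\theta$ begins with $f$, then $e\equiv f(e_1,\dots,e_m)$ for some occurrence, and $e\theta=f(e_1\theta,\dots,e_m\theta)$.

Call a type $\chi$ *narrow* if every $\chi\Theta_j$ has at most $c$ parameters. Narrowness is preserved by $\sim$. By transparency it passes from the type of an occurrence to the types of its arguments.

The argument of the head at the root has the narrow type $\mathtt{gen}(\mathtt{stop})$. Descend from it along $d_\alpha$, alternately passing to a related non-variable occurrence and to its argument. We arrive at an occurrence $e$ with $e\theta=\mathtt{yes}$ and a narrow type $\chi$. At each step the type under $\Theta_1$ is determined by the previous one, again by transparency. Therefore $\chi\Theta_1=\mathtt{app}(\mathtt{stop},\alpha)$.

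The sequence $\chi\Theta_{N+1},\chi\Theta_N,\dots,\chi\Theta_1$ now contradicts Lemma 8. ∎

This clarifies the duality noticed in [7]. In their example, violating the head condition and using polymorphic recursion looked like alternatives. Among ∀∃-generic programs, each device alone is incomplete, and the two together are complete.

## 6 What Rank Do Functional Programs Need?

Polymorphic recursion supports generic traversals of nested datatypes of first-order kind [9]. For higher kinds, Okasaki [15] used rank-2 types, and in Hinze's general scheme [10] the rank grows with the order of the kind. We show that, for definability, rank 2 is both necessary and sufficient.

Our language is pure and call-by-value, with abstraction, application, constructors and `case`. As in Haskell 98, monotypes are well-kinded terms built from datatype names and parameters by application and $\to$. The fields of a datatype are monotypes over its parameters.

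A program consists of datatype declarations and mutually recursive top-level functions with declared types. Quantifiers are instantiated by monotypes only, and there are no type classes or polymorphic local definitions. In **rank 1**, declared types have the form $\forall\bar a.\tau$ with $\tau$ a monotype. In **rank 2**, the arguments of a top-level function may themselves have rank-1 types.

**Theorem 10.**

1. Let $\Delta$ be a finite system of datatype declarations, of arbitrary kinds, with no $\to$ in their fields. Let $\tau,\tau'$ be closed types of kind $*$ built from the names in $\Delta$. Every partial computable function from values of $\tau$ to values of $\tau'$ is computed by a rank-2 program with auxiliary datatypes.
2. This fails for rank 1, whatever auxiliary datatypes are used.

**Proof.** (1) Only the finitely many kinds that occur within the kinds of $\Delta$ are needed. For each such $\kappa$ we declare a datatype $\mathit{Ex}_\kappa:(\kappa\to *)\to *$, and write $\Sigma x.\sigma$ for $\mathit{Ex}_\kappa(\lambda x.\sigma)$. Its constructors are
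$$\mathit{Con}_D:k\,D\to\Sigma x.\,k\,x,\qquad\mathit{App}:(\Sigma b.\Sigma c.\,k\,(b\,c))\to\Sigma x.\,k\,x.$$
There is one $\mathit{Con}_D$ for each name $D$ of kind $\kappa$ in $\Delta$, and one $\mathit{App}$ for each possible kind $\kappa'\to\kappa$ of $b$. By induction, a value of $\Sigma x.\sigma$ amounts to a pair $(X,v)$, where $X$ is a closed type over $\Delta$ and $v$ is a value of $\sigma[X/x]$.

Define the following functions, with one copy for each choice of kinds.

```
map  : (∀x. h x -> k x) -> (Σx. h x) -> Σx. k x
map f (Con_D u) = Con_D (f u)
map f (App u)   = App (map (map f) u)

drop : (Σx. a) -> a
drop (Con_D u) = u
drop (App u)   = drop (drop u)

swap : (Σx. Σy. k x y) -> Σy. Σx. k x y
swap (Con_D u) = map Con_D u
swap (App u)   = map App (swap (map swap u))

copy : (Σx. k x x) -> Σx. Σy. k x y
copy (Con_D u) = Con_D (Con_D u)
copy (App u)   = App (map (map App) (map swap (copy (map copy u))))

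zip  : (Σx. h x, Σx. k x) -> Σx. (h x, k x)
zip (Con_D u, Con_D v) = Con_D (u,v)
zip (App u, App v)     = App (map zip (zip (u,v)))
```

Only `map` has rank 2. In the last equation of `copy`, the successive prefixes are $\Sigma bc$, $\Sigma bcc'$, $\Sigma bb'cc'$, $\Sigma bcb'c'$, $\Sigma bcy$ and $\Sigma xy$.

The type-level abstractions are only notation. Replace each $\lambda\bar x.\sigma$ in the program text, with free parameters $\bar a$, by $W\bar a$ for a new wrapper datatype $W\,\bar a\,\bar x=W\,\sigma$. Types that were $\beta\eta$-equal then differ by wrappers. In this proof, the arguments of parameters and of names from $\Delta$ never contain abstractions. Such types are therefore interconvertible by total functions that add and remove wrappers, passing under arrows, pairs and, by `map`, under $\mathit{Ex}$. The definition of `map` itself only unwraps and rewraps the two wrappers in the field of $\mathit{App}$, so there is no circularity. These conversions preserve the pairs $(X,v)$, and we leave them implicit.

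Induction on $X$ shows, in turn, that

- `map f` sends $(X,v)$ to $(X,f\,v)$,
- `drop` sends $(X,v)$ to $v$,
- `swap` sends $(X,(Y,v))$ to $(Y,(X,v))$,
- `copy` sends $(X,v)$ to $(X,(X,v))$,
- `zip` sends $(X,v)$ and $(X,v')$ to $(X,(v,v'))$.

We can also build $(X,())$ from a syntax tree of $X$. For a name $D$, return $\mathit{Con}_D\,()$. For $X_1X_2$, build $(X_1,())$, replace its content by $(X_2,())$ using `map`, and apply $\mathit{App}$.

Now factor a move $(\bar x\mapsto\bar\rho)$ over $\Delta$ as in Section 4.1. Interpret its constructor moves by $\mathit{Con}_D$ and $\mathit{App}$, the operation $\mathit{id}_1\otimes{-}$ by `map`, and ${-}\otimes\mathit{id}_1$ by instantiating $k$. This gives a *reindexing* function
$$(\Sigma\bar x.\,k\,\bar\rho)\to\Sigma\bar y.\,k\,\bar y,\qquad(\bar X,v)\mapsto(\bar\rho[\bar X/\bar x],v).$$

Put $\mathit{Dyn}=\Sigma x.x$. We convert between $\mathit{Dyn}$ and untyped constructor trees. Below, $C:\tau_1\to\dots\to\tau_m\to D\,\bar a$ is a constructor from $\Delta$.

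*Encoding.* Given $(D\bar X,\ C\bar v):\mathit{Dyn}$, matching the leading $\mathit{App}$s and then $\mathit{Con}_D$ reveals $D$ and leaves $(\bar X,C\bar v):\Sigma\bar a.\,D\,\bar a$. Mapping a case distinction and then dropping reveals $C$. Mapping the $j$th field selector and reindexing by $(\bar a\mapsto\tau_j)$ gives $(\tau_j[\bar X/\bar a],v_j):\mathit{Dyn}$. We continue recursively with the fields.

*Decoding.* Suppose we have $(\bar X,g):\Sigma\bar a.(\sigma\to\sigma')$ and $(\sigma[\bar X/\bar a],v):\mathit{Dyn}$, where $\sigma$ is a type over $\Delta$ and $\bar a$. Reindexing the former by $(\bar a\mapsto\bar a,\sigma)$ gives a value of $\Sigma\bar a.\Sigma x.(x\to\sigma')$. Under $\Sigma\bar a$, zip it with the latter, map the application, and drop $x$. The result is $(\bar X,g\,v):\Sigma\bar a.\sigma'$. Call this an *application step*.

Given the untyped tree of a value $C\bar v$ and the syntax of its type $D\bar X$, compute the syntax of the field types and decode the fields recursively. Build $(\bar X,C)$, perform $m$ application steps, and reindex by $(\bar a\mapsto D\,\bar a)$. This gives $(D\bar X,C\bar v):\mathit{Dyn}$.

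With $\bar a$ empty, reindexing injects $\tau$ into $\mathit{Dyn}$. An application step with the identity on $\tau'$ recovers $v$ from $(\tau',v)$. So a program can encode its input, apply any partial computable function on trees using monomorphic code, and decode the result.

(2) Take a unit type `Z`, pairs, Booleans, and

```
data Gen f   = Leaf (f Z) | Node (Gen (L f))
data L f x   = Left (Gen (R f x))
data R f x y = Right (f (Pair x y))
data Stop x  = Yes | No
```

Suppose a rank-1 program decides whether a value of `Gen Stop` ends in `Yes`. Run it with explicit type instantiation. Every function instance that is evaluated is reached from the main function by a chain of references. Each reference substitutes types of bounded size, over the boundedly many parameters of the referring function.

Read application as a binary constructor. By Lemma 8, there is a $c$ such that no `case` is ever evaluated at a $2c$-branching type. The types constructed after Def. 5 remain $h$-branching in this reading; let $\alpha$ be the one for $h=2c$. The last constructor of $d_\alpha\,\mathtt{Yes}$ has type $\mathtt{Stop}\;\alpha$, so by type preservation it is never inspected. The program therefore returns the same Boolean on $d_\alpha\,\mathtt{No}$, a contradiction. ∎

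## 7 Conclusion

The symmetry between heads and body atoms proposed in [7] yields a complete discipline once it is applied to parameters and transparent auxiliary symbols are allowed. This discipline can still be checked clause by clause, and it runs under ordinary untyped resolution. Applied to whole arguments, or combined only with monomorphic recursion, the same idea leaves a simple parser undefinable.

Three limits of these results suggest further work.

- The tokens of Section 4, like the symbols of Ex. 1, have result types that are not a constructor applied to distinct parameters. This is permitted in [7, 8], but not in Mercury's datatype declarations. We have not determined what ∀∃-generic programs define without such auxiliary symbols.
- Theorem 6 concerns provable atoms. We claim nothing about efficiency, or about termination under a particular search strategy.
- Corollary 7 concerns relations. Finer conditions can still be useful because they accept more programs as written, and the undecidability conjectures of [7] are a separate matter.
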